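# Learning locally purified mixed states in trace distance: the cost of a finite Rényi-Markov length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Votto *et al.* learn matrix-product operators (MPOs) from local randomized measurements and score the result with a purity-based fidelity. We determine how far such guarantees can be strengthened to the trace distance. We consider locally purified open chains of bounded local and bond dimension, not necessarily translation invariant, whose one- and two-copy transfer operators mix uniformly over a length $\xi$. We show that $(N/\varepsilon)^\kappa$ local randomized measurements, and as much classical time, reconstruct any such $N$-site state to trace-norm error $\varepsilon$, with $\kappa=e^{O(\xi)}$. No condition number or von Neumann Markov length is assumed. We then construct outputs of inhomogeneous depth-two noisy circuits in this class that force $\kappa\ge e^{\Omega(\xi/\log^2\xi)}$ for all adaptive single-copy measurements. The same two bounds govern the precision at which the purity-based fidelity certifies trace distance within the class. Finally, without a further promise, verifying the approximate factorization of purities takes $e^{\Omega(\sqrt N)}$ copies, even with collective measurements.

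---

Classical shadows [1] give access to the small marginals of a many-body state. Votto *et al.* [2] assembled these marginals into an MPO description $\sigma$ of an experimental state $\rho$ of 96 qubits. Their figure of merit is the max fidelity

$$
\mathcal F_{\max}(\rho,\sigma)=\frac{\operatorname{tr}[\rho\sigma]}{\max(\operatorname{tr}\rho^2,\operatorname{tr}\sigma^2)} .
$$

Their analysis assumes that the transfer operators of $\rho$ and $\rho^2$ are gapped. Write $Z_B=\operatorname{tr}\rho_B^2$. For adjacent intervals $A,B,C$, the gaps lead to the approximate factorization condition (AFC) [3]

$$
\left|\frac{Z_{AB}Z_{BC}}{Z_BZ_{ABC}}-1\right|\le O(1)\,e^{-|B|/\xi},\tag{1}
$$

where $\xi$ is called the Rényi-Markov length. Windows of $O(\xi\log N)$ sites and $N^{O(\xi)}$ measurements then suffice to estimate $\mathcal F_{\max}$ [2].

Some proposed uses of the learned state, such as reloading it into another device or measuring its von Neumann entropy, call for a guarantee in trace distance. This does not follow automatically. When the entropy is extensive, $\mathcal F_{\max}$ can be dominated by eigenvectors whose total probability is exponentially small.

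Here we prove that, for locally purified states, a uniform version of the transfer-operator assumptions does give a trace-distance guarantee at polynomial cost. We also prove that, for single-copy measurements, the degree of the polynomial must grow almost exponentially with $\xi$.

Earlier trace-distance guarantees from local measurements rely on other hypotheses. Fanizza *et al.* [4], building on Refs. [5,6], treat general MPOs, but require that short windows saturate the bond dimension and that the relevant singular values be bounded below. Gibbs states are treated in Ref. [7], and locally reversible shallow circuits in Ref. [8]. Arguments based on conditional mutual information are not directly available here, because it can decay algebraically [9,10] even when its integer Rényi analogues decay exponentially [10]. On the negative side, long-range conditional correlations are known to obstruct learning [11], and hidden Pauli strings are hard to detect with single copies [12,13]. A bare long Pauli string, however, violates Eq. (1). Our hard states satisfy it.

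*Setting and assumptions.—* Each site is a group of qubits of total dimension $q$. A locally purified state can be generated sequentially:

$$
\rho=\operatorname{tr}_{V_N}\Phi_N\cdots\Phi_1(\omega_0).
$$

Here the channel $\Phi_j$ maps a memory $V_{j-1}$ to site $j$ and a new memory $V_j$, and all memories have dimension at most $d$. The MPO bond dimension is at most $\chi=d^2$. Every output of a constant-depth noisy circuit on a line has this form with constant $d$.

For an interval $B$, let $\Phi_B$ be the composition of its channels. Let $\omega$ and $\omega'$ be the states of its incoming and outgoing memories $V$ and $V'$. For operators $a$ on $V$ and $c$ on $V'$, define

$$
M_B(a,c)=\operatorname{tr}_{V'}[c\,\Phi_B(a)],\qquad \text{so that}\quad \rho_B=M_B(\omega,\mathbb I).
$$

The transfer operators are

$$
T^{(1)}_B(a)=\operatorname{tr}_B\Phi_B(a),\qquad
T^{(2)}_B(a,a';c,c')=\frac{\operatorname{tr}[M_B(a,c)M_B(a',c')]}{Z_B}.
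$$

The class $\mathcal M(q,d,\alpha,\xi)$ consists of the states with a realization that obeys the following for every interval $B$, all $\|a\|_1,\|a'\|_1\le1$ and all $\|c\|_\infty,\|c'\|_\infty\le1$:

- **(a)** $\|T^{(1)}_B(a)-\operatorname{tr}[a]\,\omega'\|_1\le\alpha e^{-|B|/\xi}$;
- **(b)** $|T^{(2)}_B(a,a';c,c')-T^{(2)}_B(a,a';\mathbb I,\mathbb I)\,T^{(2)}_B(\omega,\omega;c,c')|\le\alpha e^{-|B|/\xi}$;
- **(c)** $\|M_B(a,c)\|_2^2\le\alpha Z_B$.

These are inhomogeneous forms of the assumptions in Refs. [2,3]. Indeed, consider one repeated channel with stationary memory. Suppose that both transfer operators are gapped, and that the leading eigenvectors of the second overlap with $\omega\otimes\omega$ and $\mathbb I\otimes\mathbb I$. Then (a)–(c) hold for any $\xi$ exceeding both correlation lengths, with a suitable $\alpha$.

*Learning in trace distance.—* Our first result is the upgrade.

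**Theorem 1.** *Let $q,d\ge2$ and $\alpha,\xi\ge1$. There is an exponent $\kappa=\exp[O(\xi\ln q\,\ln(\alpha d))]$ such that the following hold for all $N\ge2$ and $0<\varepsilon\le1$.*

*(i) Given these parameters and $(N/\varepsilon)^\kappa$ copies of $\rho\in\mathcal M(q,d,\alpha,\xi)$ measured in random single-qubit Pauli bases, one can compute in time $(N/\varepsilon)^\kappa$ an MPO $\hat\rho$ that satisfies $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $9/10$.*

*(ii) If $\rho$ and $\sigma$ both belong to this class and $1-\mathcal F_{\max}(\rho,\sigma)\le(\varepsilon/N)^\kappa$, then $\|\rho-\sigma\|_1\le2\varepsilon$.*

The algorithm differs from the sweep of Ref. [2]. Its output has polynomial bond dimension and need not be positive.

The difficulty is that the memory can carry information through a block without showing it in the block's marginal. Assumption (b) suppresses such information in Hilbert–Schmidt norm, but a direct conversion to trace norm loses a factor exponential in the block length. We therefore use the suppression on a single eigenvector of the marginal. That eigenvector occurs with probability at least $e^{-O(\xi)}$, and when it occurs the hidden information is almost entirely lost.

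Iterating this observation gives accurate recovery maps whose norm is bounded independently of the window length (Sec. A). We then join marginals along a binary tree, losing a constant factor per level (Sec. B).

*Lower bound.—* Using one eigenvector may look wasteful. Our second result shows that the resulting exponent is nearly optimal.

**Theorem 2.** *There are absolute constants $q,d,\alpha,\xi_0$ with the following property. Let $\xi\ge\xi_0$ and $\Lambda=\exp[\xi/(56\log_2^2\xi)]$, and let $n\ge1$ be an integer with*

$$
24\,n\,\xi\,e^{2n/\Lambda}\le N.\tag{2}
$$

*Then $\mathcal M(q,d,\alpha,\xi)$ contains an $N$-site state $\sigma$ and a family $\{\rho_{\mathbf P}\}$ with the properties below. All are outputs of depth-two circuits of nearest-neighbor channels, and all satisfy Eq. (1) with an absolute prefactor.*

*(i) For every $\mathbf P$, we have $1-\mathcal F_{\max}(\rho_{\mathbf P},\sigma)\le N2^{-n}$ and $\|\rho_{\mathbf P}-\sigma\|_1\ge1.99$.*

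*(ii) Suppose a protocol measures one copy at a time, with arbitrary adaptively chosen measurements on the whole chain. If it learns each of these states to trace-norm error $1/2$ with probability at least $2/3$, then it uses at least $(3/2)^n/(2N)$ copies.*

For fixed $\xi$ and large $N$, Eq. (2) permits $n=\lfloor\frac13\Lambda\ln N\rfloor$. For these $q,d,\alpha$, the best exponent $\kappa_*$ in either part of Theorem 1 therefore obeys

$$
\exp[\Omega(\xi/\log^2\xi)]\le\kappa_*\le\exp[O(\xi)].
$$

When $\Lambda\ge N$, Eq. (2) permits $n=\lfloor N/(200\xi)\rfloor$. Thus a Rényi-Markov length of order $\log N(\log\log N)^2$ can already force $\exp[N/\operatorname{polylog}N]$ copies. For the same states, the fixed MPO $\sigma$ has max fidelity $1-\exp[-N/\operatorname{polylog}N]$ without any measurement.

The construction (Sec. C) hides a parity constraint behind a network of erasures. Whether the constraint survives is a percolation problem, while its contribution to the purity is an Ising correlation function. We design a network of constant width on which the percolation length is almost exponentially larger than the Ising length.

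*Application: verifying approximate factorization.—* Ref. [2] leaves open whether AFC can be verified efficiently. The simplest erasure network gives a negative answer when no further promise is made.

**Proposition 3.** *There are two depth-two circuit outputs on $N\ge3$ sites of constant dimension with the following properties. One is a product state. For the other, the left side of Eq. (1) is at least $1/3$ when $A$ and $C$ are the two end sites. Distinguishing them with probability $2/3$ requires $e^{\Omega(\sqrt N)}$ copies, even with collective measurements.*

*Conclusions and outlook.—* Uniform mixing of two transfer operators is enough to learn a locally purified chain in trace distance from classical shadows. In the worst case, however, the single-copy cost is almost doubly exponential in the Rényi-Markov length. The lower bound is asymptotic and does not question the data of Ref. [2]. It also needs inhomogeneity, since a fixed stationary channel can be learned from $O(N^2)$ copies [4].

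We have not closed the $\log^2\xi$ gap. We also leave open whether Theorem 1 holds without a local purification, or with Eq. (1) in place of assumption (b).

### References

1. H.-Y. Huang, R. Kueng, J. Preskill, Nat. Phys. **16**, 1050 (2020).
2. M. Votto *et al.*, *Learning mixed quantum states in large-scale experiments*, arXiv:2507.12550.
3. B. Vermersch *et al.*, *Many-body entropies and entanglement from polynomially-many local measurements*, arXiv:2311.08108.
4. M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé, A. Winter, *Learning finitely correlated states: stability of the spectral reconstruction*, arXiv:2312.07516.
5. T. Baumgratz, D. Gross, M. Cramer, M. B. Plenio, Phys. Rev. Lett. **111**, 020401 (2013).
6. M. Holzäpfel, M. Cramer, N. Datta, M. B. Plenio, J. Math. Phys. **59**, 042201 (2018).
7. Á. M. Alhambra, Á. Capel, P. Gondolf, A. Ruiz-de-Alarcón, S. O. Scalet, arXiv:2402.18500.
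8. F. Hu *et al.*, *Learning and generating mixed states prepared by shallow channel circuits*, arXiv:2604.01197.
9. D. C. Newsom, M. Levin, *An instability of the quantum Markov length*, arXiv:2610.12929.
10. A.-R. Negari, Y. Zou, T. H. Hsieh, arXiv:2610.18983.
11. T. A. Kumar *et al.*, *Unlearnable phases of matter*, arXiv:2602.11262.
12. S. Chen, J. Cotler, H.-Y. Huang, J. Li, arXiv:2111.05881.
13. H.-Y. Huang *et al.*, Science **376**, 1182 (2022).
14. Y.-A. Chen, C. Zhu, K. He, M. Jing, X. Wang, *Virtual quantum Markov chains*, arXiv:2312.02031; Y. Liu, L. Lin, K.-M. Xu, arXiv:2607.21240.
15. C.-F. Chen, K. Kato, F. G. S. L. Brandão, arXiv:2010.14682.
16. S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, Linear Algebra Appl. **261**, 1 (1997).
17. D. V. Savostyanov, Linear Algebra Appl. **458**, 217 (2014); A. I. Osinsky, Comput. Math. Math. Phys. **59**, 201 (2019).
18. J. Watrous, Theory Comput. **5**, 217 (2009).
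19. R. Fan, Y. Bao, E. Altman, A. Vishwanath, PRX Quantum **5**, 020343 (2024).
20. E. F. Moore, C. E. Shannon, J. Franklin Inst. **262**, 191 (1956).

---

# Supplemental Materials

Identity maps on spectator systems are implicit. We use $\|M_B(a,c)\|_1\le\|a\|_1\|c\|_\infty$ and two standard facts about the diamond norm:

- For any linear map, $\|\mathcal X\|_\diamond\le\sum_a\|\mathcal X(a)\|_1$, where $a$ runs over the matrix units $|i\rangle\langle j|$.
- For a completely positive map, $\|\mathcal X\|_\diamond$ is the largest output trace over input states.

We may pad either end of the chain with sites in the state $|0\rangle$ and trivial memories. This preserves (a)–(c), trace distances and $\mathcal F_{\max}$.

## A. Bounded recovery maps

This section turns (a)–(c) into recovery maps in trace norm. The maps are linear but need not be positive, as in virtual Markov chains [14]. The iteration resembles the treatment of channels with a forgetful component in Ref. [15], but no such component is assumed. Set

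$$
\gamma=\frac1{648\,\alpha d^{13}},\qquad L=\lceil\xi\ln(\alpha/\gamma)\rceil,\qquad \eta=\frac{q^{-L}}4,\qquad K=q^{7L}.
$$

On an interval of length $L$, the errors in (a) and (b) are at most $\gamma$. Also $2d^2\le\gamma^{-1/2}\le q^L$.

### 1. Contraction on one block

**Lemma 4.** *Let $W$ be an interval of length $2L$, with memories $V,V'$ and incoming state $\omega$. There are linear maps $\Psi,\Psi':V\to WV'$, $\mathcal G:W\to WV'$ and $\mathcal G':VW\to W$ such that*

$$
\Phi_W=\Psi+\mathcal G\operatorname{tr}_{V'}\Phi_W,\qquad
\Phi_W(a)=\Psi'(a)+\mathcal G'\big(a\otimes\Phi_W(\omega)\big),\tag{S1}
$$

*with $\|\Psi\|_\diamond,\|\Psi'\|_\diamond\le1-\eta$ and $\|\mathcal G\|_\diamond,\|\mathcal G'\|_\diamond\le q^{5L}$.*

*Proof.* Split $W=AB$ with $|A|=|B|=L$, and let $\nu$ be the state of the middle memory. Write $M=M_B$ and $Z=Z_B\ge q^{-L}$.

*Step 1: hidden directions.* Equip memory operators with the Hilbert–Schmidt inner product. Consider the quadratic forms

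$$
a\mapsto\|M(a,\mathbb I)\|_2^2/Z,\qquad c\mapsto\|M(\nu,c)\|_2^2/Z.
$$

Let $\Pi$ and $\Pi'$ be their spectral projectors onto eigenvalues at most $\gamma$. Inverting on the complements gives linear maps $\mathcal D,\mathcal D'$, of $2\to2$ norm at most $(\gamma Z)^{-1/2}$, with

$$
a-\Pi a=\mathcal D M(a,\mathbb I),\qquad c-\Pi'c=\mathcal D'M(\nu,c).\tag{S2}
$$

Put $E(a,c)=M(\Pi a,c)$ and $E'(a,c)=M(a,\Pi'c)$. For matrix units $a,c$, we have $\|\Pi a\|_1\le\sqrt d$ and $\|\Pi'c\|_\infty\le1$. Since $M(a,c)^\dagger=M(a^\dagger,c^\dagger)$, assumptions (b) and (c) give

$$
\|E(a,c)\|_2^2,\ \|E'(a,c)\|_2^2\le(\alpha\gamma+d\gamma)Z\le2\alpha d\gamma Z.
$$

Let $\mathcal E$ and $\mathcal E'$ be the maps defined by $\operatorname{tr}_{V'}[c\,\mathcal E(a)]=E(a,c)$ and $\operatorname{tr}_{V'}[c\,\mathcal E'(a)]=E'(a,c)$.

*Step 2: one eigenvector.* Diagonalize $\rho_B=\sum_v\lambda_v|v\rangle\langle v|$. Summing over the at most $d^4$ pairs of matrix units, define

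$$
S(v)=\sum_{a,c}\Big[\,|\langle v|M(a,c)|v\rangle|^2+\frac1\gamma\sum_{X=E(a,c),\,E'(a,c)}\big(\|Xv\|^2+\|X^\dagger v\|^2\big)\Big].
$$

Then $\sum_vS(v)\le9\alpha d^5Z$. The eigenvalues below $Z/2$ contribute at most $Z/2$ to $\sum_v\lambda_v^2=Z$, so the others contribute at least $Z/2$. Hence some eigenvector $v$ has

$$
\lambda:=\lambda_v\ge Z/2,\qquad S(v)\le\beta^2\lambda^2,\qquad\text{where }\beta^2=18\alpha d^5 .
$$

*Step 3: contraction.* Let $Q=\mathbb I-|v\rangle\langle v|$ and $\mathcal Q(X)=QXQ$, acting on $B$. Define

$$
\Psi=[\mathcal Q\Phi_B+(1-\mathcal Q)\mathcal E]\,\Phi_A,
$$

and define $\Psi'$ in the same way with $\mathcal E'$.

The map $\mathcal Q\Phi_B\Phi_A$ is completely positive. For an input state $a$, assumption (a) gives $T_A^{(1)}(a)=\nu+\Delta$ with $\|\Delta\|_1\le\gamma$. The output trace is therefore

$$
1-\lambda-\langle v|M(\Delta,\mathbb I)|v\rangle\le1-\lambda+d^3\gamma\beta\lambda .
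$$

Next, $\|X-QXQ\|_1\le\|Xv\|+\|X^\dagger v\|$ for every $X$. So $(1-\mathcal Q)\mathcal E$ and $(1-\mathcal Q)\mathcal E'$ have diamond norm at most $2d^4\beta\sqrt\gamma\,\lambda$. Our choice of $\gamma$ gives $3d^4\beta\sqrt\gamma=1/2$, and hence

$$
\|\Psi\|_\diamond,\ \|\Psi'\|_\diamond\le1-\lambda/2\le1-\eta .
$$

*Step 4: the remainders.* By Eq. (S2),

$$
\Phi_B-\mathcal E=\Phi_B\mathcal D\operatorname{tr}_{V'}\Phi_B,\qquad
(\Phi_B-\mathcal E')(a)=\mathcal K\big(a\otimes\Phi_B(\nu)\big),
$$

where $\mathcal K(a\otimes X)=M(a,\mathcal D'X)$. Since $\Phi_B(\nu)=\operatorname{tr}_A\Phi_W(\omega)$, Eq. (S1) holds with

$$
\mathcal G=(1-\mathcal Q)\Phi_B\mathcal D,\qquad
\mathcal G'(a\otimes Y)=(1-\mathcal Q)\,\mathcal K\big(\Phi_A(a)\otimes\operatorname{tr}_AY\big).
$$

Expanding $\mathcal D$ and $\mathcal K$ in matrix units bounds both norms by $2d^2q^{2L}(\gamma Z)^{-1/2}\le q^{5L}$. ∎

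### 2. Recovery from a window

**Lemma 5.** *Let $A,W,C$ be adjacent intervals with $|W|=2Lk$. There are linear maps $\mathcal R:W\to WC$ and $\mathcal L:W\to AW$, of diamond norm at most $K$, such that*

$$
\|\rho_{AWC}-\mathcal R(\rho_{AW})\|_1\le e^{-\eta k},\qquad
\|\rho_{AWC}-\mathcal L(\rho_{WC})\|_1\le e^{-\eta k}.
$$

*Proof.* Split $W$ into blocks $W_1,\dots,W_k$ of length $2L$ and apply Lemma 4 to each. Telescoping gives

$$
\Phi_W-\Psi_k\cdots\Psi_1
=\sum_i\Psi_k\cdots\Psi_{i+1}(\Phi_{W_i}-\Psi_i)\Phi_{W_{<i}}
=\Big[\sum_i\Psi_k\cdots\Psi_{i+1}\,\mathcal G_i\operatorname{tr}_{W_{>i}}\Big]\operatorname{tr}_{V'}\Phi_W .
$$

The bracket has norm at most $q^{5L}/\eta\le K$, and $\|\Psi_k\cdots\Psi_1\|_\diamond\le e^{-\eta k}$. Define $\mathcal R$ as the bracket followed by $\Phi_C$ and the trace over the last memory. Applying the identity to the joint state of $A$ and its outgoing memory proves the first bound.

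Telescoping in the opposite order gives

$$
(\Phi_W-\Psi'_k\cdots\Psi'_1)(a)
=\sum_i\mathcal G'_i\Big(\Psi'_{i-1}\cdots\Psi'_1(a)\otimes\operatorname{tr}_{W_{<i}}\Phi_W(\omega)\Big).
$$

Here we used that $\mathcal G'_i$ does not touch the outgoing memory of $W_i$, so it commutes with the later channels. The right side is a map $VW\to W$ of norm at most $K$, applied to $a\otimes\Phi_W(\omega)$. Define $\mathcal L$ by feeding the joint state of $A$ and its outgoing memory into the first argument. Applying $\Phi_C$ and discarding the last memory proves the second bound. ∎

## B. Reconstruction from marginals

This section proves Theorem 1. The joining step is a trace-norm version of pseudoskeleton approximation [16]. Binary trees were used to control errors in tensor-train cross approximation in Ref. [17].

### 1. Joining two estimates

Let $A,X,Y,C$ be adjacent intervals with $|X|=|Y|=m=2Lk$, and let $J$ be an operator on $YX$. Suppose $F$ is an operator whose last factor is $Y$, and $G$ is one whose first factor is $X$. Define

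$$
F\star G=\operatorname{tr}_{YX}[(F\otimes G)(\mathbb I\otimes J\otimes\mathbb I)],
$$

where only those two factors are contracted. Then $\|F\star G\|_1\le\|J\|_\infty\|F\|_1\|G\|_1$. For an operator $\hat H$ on $XY$, define the convex function

$$
u(J)=\max\Big\{\delta\|J\|_\infty,\ \|\hat H\star(\cdot)\|_\diamond,\ \|(\cdot)\star\hat H\|_\diamond,\ \delta^{-1}\|\hat H\star\hat H-\hat H\|_1\Big\}.
$$

**Lemma 6.** *Suppose $e^{-\eta k}\le\delta$, and that $\hat F,\hat G,\hat H$ are within $\delta$ of $\rho_{AXY},\rho_{XYC},\rho_{XY}$ in trace norm. Then $\min_Ju(J)\le5\chi^2$. Moreover, every $J$ with $u(J)\le6\chi^2$ satisfies*

$$
\|\hat F\star\hat G-\rho_{AXYC}\|_1\le\Gamma\delta,\qquad\Gamma:=56\chi^2K^2\le q^{16L}.
$$

*Proof.* The operator $H=\rho_{XY}$ has operator Schmidt rank at most $\chi$. By John's theorem, each of its two factor spaces carries a Hilbert norm with $\|x\|_1\le|x|\le\sqrt\chi\|x\|_1$. Take a singular value decomposition $H=\sum_is_i\,x_i\otimes y_i$ in these norms, so that $\|x_i\|_1,\|y_i\|_1\le1$.

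By the Hahn–Banach theorem, there are operators $x_i^*,y_i^*$ of operator norm at most $\sqrt\chi$ with $\operatorname{tr}[x_i^*x_j]=\operatorname{tr}[y_i^*y_j]=\delta_{ij}$. Choose

$$
J=\sum_{s_i>\delta}s_i^{-1}\,y_i^*\otimes x_i^* .
$$

Then $\|J\|_\infty\le\chi^2/\delta$ and $\|H\star H-H\|_1\le\chi\delta$. The map $H\star x=\sum_{s_i>\delta}x_i\operatorname{tr}[x_i^*x]$ has diamond norm at most $\chi^2$, as does its mirror image.

Replacing $H$ by $\hat H$ adds at most $\chi^2$ to each diamond norm. It adds at most $(3\chi^2+1)\delta$ to $\|H\star H-H\|_1$. Thus $u(J)\le5\chi^2$.

Now let $J$ be any operator with $u=u(J)\le6\chi^2$. Take $\mathcal L$ from Lemma 5 for the triple $(A,X,YC)$, and $\mathcal R$ for the triple $(AX,Y,C)$. Taking partial traces of those two bounds shows that

$$
\hat F=\mathcal L\hat H+e,\qquad\hat G=\mathcal R\hat H+e',\qquad\|e\|_1,\|e'\|_1\le(K+2)\delta\le2K\delta .
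$$

Similarly, $\|\mathcal{RL}\hat H-\rho_{AXYC}\|_1\le(K^2+K+1)\delta\le2K^2\delta$. Neither map acts on a contracted factor, so

$$
\hat F\star\hat G-\mathcal{RL}\hat H
=\mathcal{RL}(\hat H\star\hat H-\hat H)+\mathcal L(\hat H\star e')+\mathcal R(e\star\hat H)+e\star e'.
$$

The four terms have total norm at most $(1+2+2+4)K^2u\delta\le54\chi^2K^2\delta$. ∎

### 2. Proof of Theorem 1(i)

Set

$$
h=\lceil\log_2N\rceil,\qquad\delta_0=\varepsilon\Gamma^{-h},\qquad m=2L\lceil\eta^{-1}\ln(1/\delta_0)\rceil .
$$

Both $m$ and $\ln(1/\delta_0)$ are at most $q^{O(L)}\ln(N/\varepsilon)$. Pad the chain to $2^h+2$ cells of $m$ sites.

Estimate the marginal of each three consecutive cells by averaging $N_u$ independent classical shadows. A shadow on $r$ qubits is unbiased and has squared Hilbert–Schmidt norm $5^r$. The mean squared trace-norm error is therefore at most $10^r/N_u\le q^{10m}/N_u$. There are at most $2N$ triples. By Markov's inequality and a union bound,

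$$
N_u=\lceil20Nq^{10m}\delta_0^{-2}\rceil
$$

copies make all errors at most $\delta_0$ with probability at least $9/10$.

Now join the estimates along a binary tree. An interval of $2^{s+1}+2$ cells is the union of two intervals of $2^s+2$ cells that share two cells $X,Y$. Apply Lemma 6 with $\delta=\Gamma^s\delta_0$, taking $\hat H$ to be a partial trace of an estimated triple. By induction, the error at level $s$ is at most $\Gamma^s\delta_0$. The final error is at most $\varepsilon$.

Each $J$ is found by minimizing $u$ to additive accuracy 1. This is a semidefinite program [18] of size $q^{O(m)}$, solvable in time $\operatorname{poly}(q^m,1/\delta_0)$.

The long intervals are never stored as full matrices. The output is a chain of estimated triples, with the last cell of each contracted against the first cell of the next through some $J$. This is an MPO of bond dimension $q^{O(m)}$. All costs are $(N/\varepsilon)^\kappa$ with $\kappa=q^{O(L)}$. ∎

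### 3. Proof of Theorem 1(ii)

It suffices to show that $\|\rho_W-\sigma_W\|_1\le\delta_0$ for every interval $W$ of length $3m$. The reconstruction above, run on the exact marginals of $\rho$, is then within $\varepsilon$ of both states.

After padding, write the chain as $ABWB'C$ with $|B|=|B'|=r$. Summing over matrix units $c,c'$,

$$
\rho_{AWC}=\sum_{c,c'}M_A(\omega,c)\otimes M_W\big(T^{(1)}_B(c^\dagger),c'\big)\otimes M_C\big(T^{(1)}_{B'}(c'^\dagger),\mathbb I\big).
$$

Put $x=\rho_A\otimes\rho_C$. Assumptions (a) and (c) give

$$
\|\rho_{AWC}-x\otimes\rho_W\|_2\le2\alpha^2d^4e^{-r/\xi}\|x\|_2 .
$$

The same expansion with $BWB'$ kept as a single block gives $\|\rho\|_2\le\alpha d^4\|x\|_2$. Both bounds also hold for $\sigma$, with $y=\sigma_A\otimes\sigma_C$. By symmetry, assume $\|x\|_2\ge\|y\|_2$.

Let $\delta_F=1-\mathcal F_{\max}(\rho,\sigma)$. Then $\|\rho-\sigma\|_2^2\le2\delta_F\max(\|\rho\|_2^2,\|\sigma\|_2^2)$. Tracing out $2r$ sites increases the Hilbert–Schmidt norm by a factor of at most $q^r$. Hence

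$$
\|x\otimes\rho_W-y\otimes\sigma_W\|_2\le\zeta\|x\|_2,\qquad
\zeta=4\alpha^2d^4\big(q^r\sqrt{\delta_F}+e^{-r/\xi}\big).
$$

Contracting with $x/\|x\|_2^2$ gives $\|\rho_W-z\sigma_W\|_2\le\zeta$ for some scalar $z$. Taking traces gives $|1-z|\le q^{3m/2}\zeta$, so $\|\rho_W-\sigma_W\|_1\le2q^{3m/2}\zeta$.

Set $D=16\alpha^2d^4q^{3m/2}/\delta_0$ and $r=\lceil\xi\ln D\rceil$. The last bound is at most $\delta_0$ whenever $\delta_F\le(Dq^r)^{-2}$. This holds for $\delta_F\le(\varepsilon/N)^\kappa$ with a suitable $\kappa=q^{O(L)}$. ∎

## C. Hidden parities in erasure networks

This section proves Theorem 2 and Proposition 3. That different Rényi indices lead to different statistical-mechanics models is familiar from decohered codes [19]. We enlarge the difference by series–parallel amplification in the style of Moore and Shannon [20].

### 1. Percolation and Ising correlations

Place independent uniform bits $s_u$ on the vertices of a graph. Each edge $e=uv$ independently reports $s_u\oplus s_v$ with probability $p_e$, and reports an erasure symbol otherwise.

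Consider two assignments $s,s'$ and put $x_u=(-1)^{s_u\oplus s'_u}$. The inner product of their two output distributions is the Ising weight

$$
\prod_{e=uv}\big[p_e^2\,\mathbf 1(x_u=x_v)+(1-p_e)^2\big]\ \propto\ \prod_{e=uv}(1+\theta_ex_ux_v),
\qquad\theta_e=\frac{p_e^2}{p_e^2+2(1-p_e)^2}.\tag{S3}
$$

For a graph with two terminals, summing over the internal spins leaves a weight proportional to $1+\theta xx'$. In series, the parameters $\theta$ multiply. In parallel, they combine to $(\theta+\theta')/(1+\theta\theta')\le\theta+\theta'$. Let $\phi$ be the probability that the unerased edges fail to connect the terminals.

Fix an integer $b\ge2$ and take $p_e=1/(2b)$, so that $\theta_e\le p_e^2$. We build a graph $G$ in three steps.

| Graph | Construction | $\theta$ at most | $\phi$ at most |
|---|---|---|---|
| $G_1$ | $2b^2$ parallel edges | $1/2$ | $e^{-b}$ |
| $G_2$ | $b$ copies of $G_1$ in series | $2^{-b}$ | $be^{-b}\le e^{-b/2}$ |
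| $G$ | $2^{b-1}$ copies of $G_2$ in parallel | $1/2$ | $\exp(-b2^{b-2})$ |

The graph $G$ has $\ell=b^32^b$ edges. Choose the largest $b$ with $2\ell\le\xi$, and take $\xi_0$ large enough that $b\ge2$ and $\Lambda\ge2$. Then $\ell\ge\xi/14$ and $b\le\log_2\xi$, so

$$
\theta\le\tfrac12,\qquad\phi\le e^{-\ell/(4b^2)}\le1/\Lambda.\tag{S4}
$$

### 2. The states

The memory at each bond $j$ holds four fresh uniform bits, one on each of four *tracks*. The channel $\Phi_j$ measures the incoming memory, draws the new one, and writes parities of their bits on site $j$.

A *block* realizes $G$ on $\ell$ consecutive sites, one edge per site. The edges are listed one copy of $G_2$ after another, and in series order within each copy. The two terminals occupy tracks 1 and 2 throughout the block. Successive internal vertices alternate between tracks 3 and 4.

Site $j$ reports its edge of $G$ using the bits at bond $j$. Whenever a vertex stays on a track from bond $j-1$ to bond $j$, site $j$ also reports the parity of those two bits with certainty. These additional edges have $p_e=\theta_e=1$. They identify vertices in both the percolation and the Ising model, so Eq. (S4) is unchanged.

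A *group* consists of $n$ consecutive blocks and one final site. Let $u_i$ be the first bit of block $i$ on track 1, and let $v_i$ be its last bit on track 2. Define the *links*

$$
z_0=u_1,\qquad z_i=v_i\oplus u_{i+1}\quad(0<i<n),\qquad z_n=v_n .
$$

Choose $P_i\in\{\pm X,\pm Y,\pm Z\}$ and store $z_i$ in a qubit with state $[\mathbb I+(-1)^{z_i}P_i]/2$. This qubit sits at the first site of block $i+1$, or at the final site if $i=n$. Put $P=P_0\otimes\cdots\otimes P_n$.

Let $y$ denote all other outputs of the group, with distribution $\mu$. Given $y$, the hidden bits are uniformly distributed over independent flips of the connected components of unerased edges. Flipping all of block $i$ flips $z_{i-1}$ and $z_i$, and these flips generate all changes of even weight. There are two cases.

- If some block has disconnected terminals, a single link can also be flipped. Then $z$ is uniform.
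- If every block has connected terminals, $y$ determines $\bigoplus_iz_i=\bigoplus_i(u_i\oplus v_i)$.

The state of the group is therefore

$$
\tau_P=\sum_y\mu(y)\,|y\rangle\langle y|\otimes\frac{\mathbb I+f(y)P}{2^{n+1}},\tag{S5}
$$

with $f=0$ in the first case and $f=\pm1$ in the second. Replacing the last link qubit by a maximally mixed qubit gives a state $\tau_0$. It has the form (S5) with $f\equiv0$, so it does not depend on $P$.

A group occupies $n\ell+1\le n\xi$ sites. With $g=\lfloor N/(n\xi)\rfloor$, define

$$
\rho_{\mathbf P}=\tau_{P^{(1)}}\otimes\cdots\otimes\tau_{P^{(g)}},\qquad\sigma=\tau_0^{\otimes g},
$$

leaving unused qubits and sites in $|0\rangle$. Each site carries at most four certain parities, one three-valued symbol and one link. So $q=2^7$ and $d=16$ suffice.

Two layers of channels prepare these states. The first distributes the bits of the odd bonds to their neighboring sites. The second draws the bits of the even bonds and computes the outputs.

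### 3. Verification of the assumptions

Assumption (a) holds with zero error, because the outgoing memory is fresh.

Let $W_B(s,s')$ be the state of $B$ conditioned on its two boundary memories. These states are diagonal in a common basis, and their average over the $d^2$ boundary values is $\rho_B$. Thus $\|W_B(s,s')\|_2\le d^2\|\rho_B\|_2$. Since

$$
M_B(a,c)=d^{-1}\sum_{s,s'}a_{ss}\,c_{s's'}W_B(s,s'),
$$

assumption (c) holds for $\alpha\ge d^4$, and $|T_B^{(2)}|\le d^4$.

For (b), note that the overlap of two conditional states is the partition function $\mathcal Z(x,x')\le d^4Z_B$ of Eq. (S3), with boundary spin configurations $x,x'$. An internal link acts as an edge with $p_e=1$, and an end link fixes one spin.

If $B$ contains the first or last site of a group, or an unused site, then $\mathcal Z$ factorizes exactly. Otherwise $B$ contains $k\ge|B|/\ell-3$ consecutive blocks whose bits all lie on interior bonds. These blocks are in series, so

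$$
\mathcal Z(x,x')=\sum_{w,w'=\pm1}F_1(x,w)\,(1+\theta^kww')\,F_2(w',x'),\qquad F_1,F_2\ge0 .
$$

For $k\ge1$, this is within a factor $1\pm2^{-k}$ of a product function. Hence $T_B^{(2)}$ is within $O(2^{-k})$ of a product of a form in $(a,a')$ and a form in $(c,c')$.

Because $T_B^{(2)}(\omega,\omega;\mathbb I,\mathbb I)=1$, the expression in (b) is a $2\times2$ minor of $T_B^{(2)}$. It is therefore $O(2^{-k})=O(e^{-|B|/\xi})$. For $k=0$ we have $|B|\le3\ell$, and boundedness gives the same conclusion. All constants are absolute, which proves (b).

Finally we check Eq. (1). Expanding the memories at both ends of $B$ in matrix units, (b) and (c) give

$$
|Z_{ABC}-Z_{AB}Z_{BC}/Z_B|\le d^8\alpha^3e^{-|B|/\xi}Z_AZ_BZ_C .
$$

Removing one site changes a purity by a factor of at most $q$. In our states it also makes the two sides independent. Thus $Z_{XY}\ge q^{-2}Z_XZ_Y$ for adjacent intervals. It follows that $Z_{ABC}\ge q^{-4}Z_AZ_BZ_C$, which gives Eq. (1).

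### 4. Proof of Theorem 2(i)

By Eq. (S5), $\operatorname{tr}[\tau_P\tau_0]=\operatorname{tr}\tau_0^2$. The $n$ blocks in series have Ising weight proportional to $1+\theta^nww'$. In $\operatorname{tr}\tau_P^2$, both end spins are fixed to $+1$. In $\operatorname{tr}\tau_0^2$, the last one is instead summed with weight $1/2$. Thus $\operatorname{tr}\tau_P^2=(1+\theta^n)\operatorname{tr}\tau_0^2$, and

$$
\mathcal F_{\max}(\rho_{\mathbf P},\sigma)=(1+\theta^n)^{-g}\ge1-N2^{-n}.
$$

In each group, $f(y)\ne0$ with probability $\pi=(1-\phi)^n\ge e^{-2n/\Lambda}$. Equation (2) gives $g\pi\ge12$.

Measure $y$ and $P$ in every group, and ask whether $P=-f(y)$ in any of them. This never happens in $\rho_{\mathbf P}$. In $\sigma$ it happens with probability $1-(1-\pi/2)^g\ge1-e^{-6}$. Therefore $\|\rho_{\mathbf P}-\sigma\|_1\ge2(1-e^{-6})>1.99$. ∎

### 5. Proof of Theorem 2(ii)

We use the likelihood-ratio method of Refs. [12,13]. Draw all $P_i$ independently and uniformly, and first consider one group.

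Fix a transcript of $R$ measurements that is possible under $\tau_0$. It determines the observed POVM elements $O_1,\dots,O_R$, even when they are chosen adaptively. By Eq. (S5),

$$
\frac{\operatorname{tr}[O_j\tau_P]}{\operatorname{tr}[O_j\tau_0]}=1+t_j,\qquad t_j=\operatorname{tr}[PD_j],\qquad
D_j=\frac{\sum_y\mu(y)f(y)\langle y|O_j|y\rangle}{\sum_y\mu(y)\operatorname{tr}\langle y|O_j|y\rangle}.
$$

Here $\|D_j\|_1\le1$, so $|t_j|\le1$. Orthogonality of Pauli strings gives $\mathbb E\,t_j^2\le(2/3)^{n+1}$. Pairing $P$ with $-P$ and using the arithmetic–geometric mean inequality,

$$
\mathbb E\prod_j(1+t_j)\ge\mathbb E\prod_j\sqrt{1-t_j^2}\ge1-\sum_j\mathbb E\,t_j^2\ge1-R(2/3)^{n+1}.
$$

So the transcript distributions under $\tau_0$ and under a random $\tau_P$ are within $R(2/3)^{n+1}$ in total variation.

Now pass from $\sigma$ to a random $\rho_{\mathbf P}$ by changing one group at a time. Conditioned on the Pauli strings of the other groups, a measurement on one copy of the chain is a POVM on one copy of the changed group. The total variation distance is therefore at most $gR(2/3)^{n+1}$.

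By part (i), a successful learner distinguishes the two cases with advantage at least $1/3$, by checking whether its output is within $1/2$ of $\sigma$. Since $g\le N$, we obtain $R\ge(3/2)^n/(2N)$. ∎

### 6. Proof of Proposition 3

Take uniform bits $s_1,\dots,s_{N-1}$. Site 1 reports $s_1$, and site $N$ reports $s_{N-1}$. Every other site $j$ reports $s_{j-1}\oplus s_j$, erased with probability $\epsilon=1/(4\sqrt N)$. Call this state $\rho$.

Replacing the last report by an independent uniform bit gives a product state $\sigma$. Both states have depth-two preparations as in Sec. C.2. They differ only by a global parity constraint when nothing is erased. Hence all their proper marginals agree, and $\|\rho-\sigma\|_1=(1-\epsilon)^{N-2}$.

By Eq. (S3), each edge has $\theta_e\ge1-8\epsilon^2=1-1/(2N)$. The calculation of Sec. C.4 gives

$$
\frac{\operatorname{tr}\rho^2}{\operatorname{tr}\sigma^2}=1+\theta_e^{N-2}\ge\frac32 .
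$$

With $A=\{1\}$ and $C=\{N\}$, the marginals of $\rho$ satisfy $Z_{AB}Z_{BC}/Z_B=\operatorname{tr}\sigma^2$. The left side of Eq. (1) is thus at least $1/3$.

On the other hand, $\|\rho^{\otimes R}-\sigma^{\otimes R}\|_1\le R(1-\epsilon)^{N-2}$. Distinguishing the two states with probability $2/3$ requires this norm to be at least $2/3$. Hence $R\ge\frac23e^{(N-2)/(4\sqrt N)}$. ∎
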